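\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\alg}{\textsf{DIAMOND}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\allowdisplaybreaks

\begin{document}

\title{DIAMOND Revisited: A Short Convergence Proof for Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
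\maketitle

\begin{abstract}
The \alg{} algorithm of Qiu et al.\ solves decentralized stochastic bilevel problems at the rate $\tilde{\cO}(T^{-2/3})$, using a single loop with recursive momentum and gradient tracking.
Its original analysis balances a system of coupled inequalities inside a six-term potential function.
We give a short and complete proof of this rate for the same algorithm, assumptions and convergence metric.
The proof has three ingredients:
i) the lower-level momentum vector contracts by itself, so no recursion for the distance to the moving lower-level solution is needed;
ii) all four remaining errors obey one scalar recursion with one common input;
iii) this input is one twentieth of the quantity to be bounded, plus noise, so that quantity bounds itself.
We also give explicit parameter conditions that are independent of the number of agents.
They replace the originally printed constants, one of which is undefined.
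\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized bilevel optimization, $m$ agents on a network choose a shared variable $\x$, while each agent fits a private variable $\y_i$ in response to it:
\begin{align}
&\min_{\x\in\mathbb{R}^{d_{\mathrm{up}}}} l(\x)=\frac1m\sum_{i=1}^m l_i(\x),\quad l_i(\x)\triangleq f_i(\x,\y_i^*(\x)),\nonumber\\
&\text{s.t. }\ \y_i^*(\x)=\arg\min_{\y_i\in\mathbb{R}^{d_{\mathrm{low}}}} g_i(\x,\y_i).\label{eq:prob}
\end{align}
The losses $f_i=\E_{\xi_i}[f_i(\cdot\,;\xi_i)]$ and $g_i=\E_{\zeta_i}[g_i(\cdot\,;\zeta_i)]$ are accessible only through samples.
Multi-agent meta-learning and hyper-parameter tuning both take this form.
For non-convex $l$ and strongly convex $g_i(\x,\cdot)$, Qiu et al.~\cite{diamond} introduced \alg{}.
Their main theorem bounds its stationarity, consensus and lower-level errors, averaged over $T$ iterations, by $\tilde{\cO}(T^{-2/3})$.

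A proof of this theorem has to deal with two difficulties:
\begin{itemize}
\item {\em A Moving Target:}
Every upper-level step displaces $\y_i^*$.
The analysis in~\cite{diamond} follows $\|\y_i-\y_i^*\|^2$ with two step-size-dependent Young parameters.
It also retains a negative multiple of $\|\nabla_\y g_i\|^2$ to cancel terms that arise elsewhere.

\item {\em Circular Dependence:}
The errors affect the step lengths, and the step lengths drive the errors.
In~\cite{diamond}, this circle is closed with a six-term potential function.
Its weights must make five coefficients non-positive at once, and the step-sizes are subject to twelve upper bounds.
\end{itemize}

We show that neither difficulty calls for a cancellation.
Our contributions are the following:
\begin{itemize}
\item We follow the lower-level {\em search direction} in place of the distance to $\y_i^*$.
One application of the mean value formula shows that this direction contracts.

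\item We define a single number $Z_t$ that dominates every error and controls the step length.
Each error is then compared with $Z_t$ alone, through the same recursion.
Summing gives an inequality of the form $S\le\frac45S+R$, which proves the theorem.
No potential function is constructed, and the negative terms mentioned above are never used.

\item We need only three bounds on the step-size, and none of our parameter conditions involves $m$.
All auxiliary estimates are proved here.
\end{itemize}

Section~\ref{sec:related} describes earlier work and what we take from it.
Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm.
Section~\ref{sec:analysis} states and proves the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We group the relevant work by setting and concentrate on proof techniques.

\smallskip
\textbf{1) Single-Agent Optimization:}
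{\em 1-a) Recursive Estimators:}
The momentum estimator in \alg{} is STORM, due to Cutkosky and Orabona~\cite{storm}.
We use their martingale recursion for its error, and their weighting of that error by the inverse step-size.
Jiang et al.~\cite{jiang} recently gave a short single-level analysis of STORM, based on a potential function and a cancellation.
Nguyen et al.~\cite[Thm.~1b]{sarah} showed that the SARAH direction contracts when every sample loss is strongly convex, and Luo et al.~\cite{sreda} used a SARAH inner loop for minimax problems.
Our lower-level argument adapts the contraction of~\cite{sarah} to momentum and a moving $\x$.

{\em 1-b) Bilevel Methods:}
The hypergradient estimator and the regularity facts in Lemma~\ref{lem:reg} go back to~\cite{ghadimi,hong,sustain}.
SUSTAIN~\cite{sustain} is the single-agent counterpart of \alg{}.
Its analysis uses a potential function that contains $\|\y-\y^*\|^2$.

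\smallskip
\textbf{2) Decentralized Optimization and Small-Gain Arguments:}
Bounding whole error sequences by one another, and checking that the loop has gain below one, is the small-gain method of control theory.
Nedi\'c, Olshevsky and Shi~\cite{diging} applied it to gradient tracking.
Olshevsky and Gharesifard~\cite{actorcritic} applied it to single-timescale actor-critic, and Li et al.~\cite{li} to linear convergence in strongly convex bilevel problems.
Our last step is an elementary instance of this method.
The closest single-level analysis is that of Xin, Khan and Kar~\cite{xin}, who bound the accumulated errors of STORM with gradient tracking at a constant step-size.
They still offset these errors against a negative term in the descent inequality.

\smallskip
\textbf{3) Decentralized Bilevel Optimization over Networks:}
The only proof of the \alg{} theorem known to us is the one sketched in~\cite{diamond}.
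Gao, Gu and Thai~\cite{gao} obtain the same exponent for a related method with a shared lower-level problem, also through potential functions.
Lyapunov functions with several undetermined coefficients remain in use in recent work~\cite{sun}.
What we add is the choice of error quantities that reduces such a coupled system to a single recursion.

\section{System Model and Problem Formulation}\label{sec:model}

Agent $i$ stores a pair $\z_i=(\x_i,\y_i)$, where $\x_i$ is its copy of the shared variable.
The agents mix their copies with a symmetric, doubly stochastic matrix $\M$, whose off-diagonal entries vanish outside the edges of the network.
Its second largest eigenvalue in magnitude is $\lambda<1$, and we write $\rho\triangleq1-\lambda$.

A symbol without an agent index denotes the stack of all $m$ local vectors, on which $\M$ acts blockwise.
For a stack $\ba$, let $\bar\ba=\frac1m\sum_i\ba_i$ be its average and $\tilde\ba=\ba-\mathbf{1}\otimes\bar\ba$ its deviation from consensus.
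Mixing preserves $\bar\ba$, and
\begin{equation}\label{eq:mix}
\|\M\tilde\ba\|\le(1-\rho)\|\tilde\ba\|,\qquad\|(\M-\I)\ba\|\le2\|\tilde\ba\|.
\end{equation}
We write $\y^*$ for the stack of the vectors $\y_i^*(\x_i)$.

\begin{definition}[$\epsilon$-Stationarity and Complexity~\cite{diamond}]\label{def:stat}
A random pair $(\x,\y)$ is $\epsilon$-stationary if
\[
\E\big[\|\nabla l(\bar\x)\|^2+\|\y-\y^*\|^2+\tfrac1m\|\tilde\x\|^2\big]\le\epsilon.
\]
The sample and communication complexities count the oracle calls per agent and the rounds of neighbor exchange spent in producing such a pair.
\end{definition}

\section{The \alg{} Algorithm}\label{sec:alg}

Implicit differentiation gives $\nabla l_i(\x_i)=\bar\nabla f_i(\x_i,\y_i^*(\x_i))$, where
\[
\bar\nabla f_i\triangleq\nabla_\x f_i-\nabla^2_{\x\y}g_i\,[\nabla^2_{\y\y}g_i]^{-1}\nabla_\y f_i.
\]
The algorithm replaces the inverse by a random term of a truncated Neumann series:
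\begin{multline*}
\hat\nabla f_i(\z_i;\bar\xi_i)\triangleq\nabla_\x f_i(\z_i;\xi_i)-\frac{K}{L_g}\nabla^2_{\x\y}g_i(\z_i;\zeta_i^0)\\
\times\prod_{j=1}^{k}\Big(\I-\frac{\nabla^2_{\y\y}g_i(\z_i;\zeta_i^j)}{L_g}\Big)\nabla_\y f_i(\z_i;\xi_i).
\end{multline*}
Here $k$ is uniform on $\{0,\dots,K-1\}$, and the entries of $\bar\xi_i=(k,\xi_i,\zeta_i^0,\dots,\zeta_i^K)$ are independent.
Let $F(\z;\bar\xi)$ and $G(\z;\zeta)$ be the stacks of $\hat\nabla f_i(\z_i;\bar\xi_i)$ and $\nabla_\y g_i(\z_i;\zeta_i)$, and let $F(\z)$ and $G(\z)$ be their means.
Iteration $t=0,1,\dots$ draws fresh samples $\bar\xi_t,\zeta_t$ and has three parts.

\smallskip
{\bf 1) Local Estimation:}
\begin{align}
\p_t&=F(\z_t;\bar\xi_t)+(1-\eta_t)\big(\p_{t-1}-F(\z_{t-1};\bar\xi_t)\big),\label{eq:p}\\
\bv_t&=G(\z_t;\zeta_t)+(1-\gamma_t)\big(\bv_{t-1}-G(\z_{t-1};\zeta_t)\big).\label{eq:v}
\end{align}

{\bf 2) Gradient Tracking:}
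\begin{equation}\label{eq:u}
\bu_t=\M\bu_{t-1}+\p_t-\p_{t-1}.
\end{equation}

{\bf 3) Parameter Update:}
\begin{equation}\label{eq:xy}
\x_{t+1}=\M\x_t-\alpha_t\bu_t,\qquad\y_{t+1}=\y_t-\beta_t\bv_t.
\end{equation}

All agents start at one deterministic point, with $\z_0=\z_{-1}$ and with $\p_{-1},\bu_{-1},\bv_{-1}$ equal to zero.
We allow any $\eta_0,\gamma_0\in(0,1]$.
Averaging \eqref{eq:u} and \eqref{eq:xy} over the agents gives
\begin{equation}\label{eq:avg}
\bar\bu_t=\bar\p_t,\qquad\bar\x_{t+1}=\bar\x_t-\alpha_t\bar\p_t.
\end{equation}

\section{Theoretical Performance Analysis}\label{sec:analysis}

\subsection{Main Convergence Results}

We use the convergence metric of~\cite{diamond},
\[
\mathfrak{M}_t\triangleq\|\nabla l(\bar\x_t)\|^2+\|\tilde\x_t\|^2+\|\y_t-\y_t^*\|^2,
\]
and the four assumptions of that paper, each imposed for every agent and at every point.

\begin{assumption}[Upper-Level Objective]\label{as:f}
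The maps $\nabla_\x f_i$ and $\nabla_\y f_i$ are $L_{f_x}$- and $L_{f_y}$-Lipschitz, and $\|\nabla_\y f_i\|\le C_{f_y}$.
\end{assumption}

\begin{assumption}[Lower-Level Objective]\label{as:g}
The function $g_i$ is of class $C^2$ and $\mu_g$-strongly convex in $\y_i$.
The maps $\nabla_\y g_i$, $\nabla^2_{\x\y}g_i$ and $\nabla^2_{\y\y}g_i$ are $L_g$-, $L_{g_{xy}}$- and $L_{g_{yy}}$-Lipschitz, and $\|\nabla^2_{\x\y}g_i\|\le C_{g_{xy}}$.\footnote{In~\cite{diamond} the last bound is printed for the squared norm, but the formulas there use it for the norm. We follow the formulas. The class of problems is the same.}
\end{assumption}

\begin{assumption}[Stochastic Objectives]\label{as:s}
Every sample loss $f_i(\cdot\,;\xi_i)$ satisfies Assumption~\ref{as:f}, and every $g_i(\cdot\,;\zeta_i)$ satisfies Assumption~\ref{as:g}.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{as:var}
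The estimators $\hat\nabla f_i(\z_i;\bar\xi_i)$ and $\nabla_\y g_i(\z_i;\zeta_i)$ have variances at most $\sigma_f^2$ and $\sigma_g^2$.
\end{assumption}

As is implicit in~\cite{diamond}, sample derivatives are unbiased and $l^*\triangleq\inf l$ is finite.
We take the constants in Assumptions~\ref{as:f} and~\ref{as:g} to be positive, and set
\begin{gather*}
L_f=L_{f_x}+\frac{L_{f_y}C_{g_{xy}}+C_{f_y}L_{g_{xy}}}{\mu_g}+\frac{C_{f_y}C_{g_{xy}}L_{g_{yy}}}{\mu_g^2},\\
L_y=C_{g_{xy}}/\mu_g,\qquad L_l=L_f(1+L_y).
\end{gather*}
The next lemma collects standard facts~\cite{ghadimi,hong,sustain} that do not involve the iteration.

\begin{lemma}[Regularity]\label{lem:reg}
Under Assumptions~\ref{as:f}--\ref{as:s}, the maps $\bar\nabla f_i$, $\hat\nabla f_i(\cdot\,;\bar\xi_i)$ and $\nabla l_i$ are Lipschitz with constants $L_f$, $KL_f$ and $L_l$.
Moreover, with $q=1-\mu_g/L_g$,
\[
\|\E\hat\nabla f_i-\bar\nabla f_i\|\le C_{g_{xy}}C_{f_y}\,q^K/\mu_g.
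\]
\end{lemma}

\begin{proof}
Let $\bH=\nabla^2_{\y\y}g_i$.
The first two maps have the form $\nabla_\x f-s\,\nabla^2_{\x\y}g\,\Q\,\nabla_\y f$.
In the first, $s=1$ and $\Q=\bH^{-1}$.
In the second, $s=K$ and $\Q$ is $1/L_g$ times a product of $k$ factors of norm at most $q$.
In both cases $\|\Q\|\le1/\mu_g$ and $\Q$ is $(L_{g_{yy}}/\mu_g^2)$-Lipschitz.
For the inverse, use $\bH_1^{-1}-\bH_2^{-1}=\bH_1^{-1}(\bH_2-\bH_1)\bH_2^{-1}$.
For the product, change one factor at a time and use $kq^{k-1}\le1/(1-q)=L_g/\mu_g$.
Changing one factor at a time in $\nabla^2_{\x\y}g\,\Q\,\nabla_\y f$ now gives the constant $sL_f$.

The Jacobian $-\bH^{-1}\nabla^2_{\y\x}g_i$ of $\y_i^*$ has norm at most $L_y$, which gives the constant $L_l$.
Finally, by independence, the random matrix $K\Q$ has mean
\[
\frac1{L_g}\sum_{k<K}\Big(\I-\frac{\bH}{L_g}\Big)^k=\bH^{-1}-\bH^{-1}\Big(\I-\frac{\bH}{L_g}\Big)^K,
\]
and the bias bound follows.
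\end{proof}

Let $L_K$ be any constant such that the root mean square of $\hat\nabla f_i(\z_i;\bar\xi_i)-\hat\nabla f_i(\z_i';\bar\xi_i)$ is at most $L_K(\|\x_i-\x_i'\|+\|\y_i-\y_i'\|)$.
By Lemma~\ref{lem:reg}, $L_K=KL_f$ is always admissible.

\begin{theorem}[Convergence Rate of \alg{}]\label{thm}
Let Assumptions~\ref{as:f}--\ref{as:var} hold, let $T\ge2$, and take a positive integer $K\ge(L_g/\mu_g)\log(C_{g_{xy}}C_{f_y}T/\mu_g)$.
Use the schedules $\alpha_t=(\omega+t)^{-1/3}$, $\beta_t=c_\beta\alpha_t$, $\eta_{t+1}=c_\eta\alpha_t^2$ and $\gamma_{t+1}=c_\gamma\alpha_t^2$, with $c_\eta,c_\gamma\ge1$.
Put $\nu=L_f/\mu_g$ and $\tau=3+c_\beta/\nu$, and suppose that
\begin{gather}
c_\beta\ge120\nu L_y,\ \ \sqrt{c_\eta}\ge20\tau L_K,\ \ \sqrt{c_\gamma}\ge20\tau\nu L_g,\label{eq:c}\\
\alpha_0\le\min\Big\{\frac1{L_l},\ \frac{\mu_gc_\beta}{40c_\gamma},\ \frac{(1-\lambda)^2}{20\sqrt{c_\eta}}\Big\}.\label{eq:alpha}
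\end{gather}
For any fixed $\bar c_y,\bar c_u>0$, let $\mathfrak{B}_0=l(\bar\x_0)+\bar c_y\|\y_0-\y_0^*\|^2+\bar c_u\E\|\tilde\bu_0\|^2$.
Then
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\E[\mathfrak{M}_t]=\cO\Big(\frac{\mathfrak{B}_0-l^*+T^{-1}}{T^{2/3}}\Big)\\
+\cO\Big(\frac{(\sigma_f^2+\sigma_g^2)\log T}{T^{2/3}}\Big)=\tilde{\cO}\Big(\frac1{T^{2/3}}\Big).
\end{multline*}
\end{theorem}

The conditions can always be met by choosing first $c_\beta$, then $c_\eta$ and $c_\gamma$, and then $\omega$ large enough.
This is Theorem~1 of~\cite{diamond}, with three points to note.
\begin{itemize}
\item {\em Constants.}
Conditions \eqref{eq:c}--\eqref{eq:alpha} replace the printed ones, which cannot be used as they stand.
The formula for $c_\eta$ in~\cite{diamond} divides by $1-3\bar c_u\bar c_\eta$, where $\bar c_u=\min\{1/(48L_K^2),1/(3\bar c_\eta)\}$ and $\bar c_\eta\ge32L_K^2$.
That denominator is zero.
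We therefore read the theorem as a statement about suitably chosen constants, and prove it for all constants in the range above.

\item {\em Terms.}
The lower-order term $T^{-1}$ comes from the estimator's bias; it also arises in~\cite{diamond}, where it is absorbed into the $\cO$-notation.
The consensus term in the original $\mathfrak{B}_0$ is zero because $\tilde\x_0=\mathbf{0}$.

\item {\em Logarithms.}
As in~\cite{diamond}, the hidden factors depend on the problem, the network and the algorithm's constants, and so on $L_K$.
They are polynomial in $c_\eta$ and $\omega$.
The growth of $L_K$ with $K=\cO(\log T)$ thus costs only logarithmic factors.
\end{itemize}

\begin{corollary}[Sample and Communication Complexities]\label{cor}
With the smallest admissible $K,c_\beta,c_\eta,c_\gamma$ and $\omega$, both complexities of \alg{} are $\tilde{\cO}(\epsilon^{-3/2})$.
\end{corollary}

\subsection{Proofs of the Main Theoretical Results}

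For a random stack, write $|\ba|\triangleq(\frac1m\E\|\ba\|^2)^{1/2}$.
A single vector is identified with the stack of its $m$ copies, so that $|\bar\ba|,|\tilde\ba|\le|\ba|$.
All norms below are finite by induction on $t$, because the oracles are Lipschitz and have finite variance.

Since $\tau\nu\ge c_\beta$, condition \eqref{eq:c} gives $\sqrt{c_\gamma}\ge L_gc_\beta\ge\mu_gc_\beta$.
Together with \eqref{eq:alpha}, this yields
\begin{equation}\label{eq:small}
\alpha_t\le\sqrt{\eta_{t+1}}\le\frac{\rho^2}{20},\quad\gamma_{t+1}\le\frac{\mu_g\beta_t}{40},\quad L_g\beta_t\le1.
\end{equation}

\smallskip
{\em Step 1) One number controls the iteration:}
Let $\e_t^f=\p_t-F(\z_t)$ and $\e_t^g=\bv_t-G(\z_t)$, and define the deterministic numbers
\begin{align*}
N_t&\triangleq|\tilde\x_t|/\alpha_t+3|\tilde\bu_t|/\rho,\\
D_t&\triangleq|\e_t^f|+\nu|\e_t^g|+\nu|\bv_t|+N_t+1/T,\\
Z_t&\triangleq|\nabla l(\bar\x_t)|+D_t.
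\end{align*}
Strong convexity gives
\begin{equation}\label{eq:y}
L_f|\y_t-\y_t^*|\le\nu|G(\z_t)|\le\nu|\e_t^g|+\nu|\bv_t|.
\end{equation}
Pass from $\p_{i,t}$ to $\nabla l_i(\bar\x_t)$ through the $i$-th block of $F(\z_t)$, then $\bar\nabla f_i(\z_{i,t})$, then $\nabla l_i(\x_{i,t})$.
By Lemma~\ref{lem:reg} and the choice of $K$, the four stacked differences have norms at most $|\e_t^f|$, $1/T$, $L_f|\y_t-\y_t^*|$ and $L_l|\tilde\x_t|$.
The last is at most $N_t$ because $L_l\alpha_t\le1$.
Hence
\begin{equation}\label{eq:dir}
|\bar\p_t-\nabla l(\bar\x_t)|\le D_t,\qquad|\bar\p_t|\le Z_t.
\end{equation}
Now \eqref{eq:mix}, \eqref{eq:xy} and \eqref{eq:avg} bound the step lengths:
\begin{gather}
|\x_{t+1}-\x_t|\le2|\tilde\x_t|+\alpha_t|\tilde\bu_t|+\alpha_t|\bar\p_t|\le3\alpha_tZ_t,\label{eq:dx}\\
|\x_{t+1}-\x_t|+|\y_{t+1}-\y_t|\le\tau\alpha_tZ_t.\label{eq:dz}
\end{gather}

\smallskip
{\em Step 2) Four errors, one recursion:}
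Define the common input
\[
h_t\triangleq\frac{Z_t}{20}+\alpha_t\sigma,\qquad\sigma\triangleq\sqrt{c_\eta}\,\sigma_f+\frac{\nu c_\gamma}{\mu_gc_\beta}\,\sigma_g.
\]

\begin{lemma}\label{lem:rec}
The inequality
\begin{equation}\label{eq:rec}
a_{t+1}^2\le(1-\theta_t)a_t^2+\theta_th_t^2
\end{equation}
holds for all $t\ge0$ and each of the following pairs $(a_t,\theta_t)$:
\[
(|\e_t^f|,\eta_{t+1}),\ \ (\nu|\e_t^g|,\gamma_{t+1}),\ \ (\nu|\bv_t|,\mu_g\beta_t),\ \ (N_t,\rho/2).
\]
\end{lemma}

\begin{proof}
We omit the index $t+1$ on $\eta,\gamma,\bar\xi$ and $\zeta$.
Each $\theta_t$ lies in $(0,1]$ by \eqref{eq:small}.
For the last two pairs we prove $a_{t+1}\le(1-\theta_t)a_t+\theta_th_t$, which implies \eqref{eq:rec} by convexity of the square.

\smallskip
{\em a) The two estimation errors.}
Let
\[
\w=F(\z_{t+1};\bar\xi)-F(\z_t;\bar\xi)+\eta\big(F(\z_t;\bar\xi)-F(\z_t)\big).
\]
The samples of iterations $0,\dots,t$ determine $\z_t$, $\z_{t+1}$ and $\e_t^f$.
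Conditionally on them, $\w$ has mean $\E_t\w=F(\z_{t+1})-F(\z_t)$.
So \eqref{eq:p} gives
\begin{align}
\p_{t+1}-\p_t&=\w-\eta\e_t^f,\label{eq:dp}\\
\e_{t+1}^f&=(1-\eta)\e_t^f+(\w-\E_t\w).\nonumber
\end{align}
The two summands in the last line are orthogonal, so $|\e_{t+1}^f|^2\le(1-\eta)|\e_t^f|^2+|\w|^2$.
By \eqref{eq:dz} and \eqref{eq:c},
\begin{equation}\label{eq:w}
|\w|\le L_K\tau\alpha_tZ_t+\eta\sigma_f\le\sqrt\eta\,h_t.
\end{equation}
This proves \eqref{eq:rec} for the first pair.
For the second, replace $(F,\p,\eta,L_K,\sigma_f)$ by $(\nu G,\nu\bv,\gamma,\nu L_g,\nu\sigma_g)$, and note that $\sigma\ge\nu\sqrt{c_\gamma}\,\sigma_g$ because $\sqrt{c_\gamma}\ge\mu_gc_\beta$.

\smallskip
{\em b) The lower-level direction.}
Since $\y_{t+1}-\y_t=-\beta_t\bv_t$,
\[
G(\x_t,\y_{t+1};\zeta)-G(\z_t;\zeta)=-\beta_t\bH\bv_t,
\]
where $\bH$ is block diagonal and its $i$-th block is the average of $\nabla^2_{\y\y}g_i(\x_{i,t},\cdot\,;\zeta_i)$ over the segment from $\y_{i,t}$ to $\y_{i,t+1}$.
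Thus \eqref{eq:v} reads
\begin{multline*}
\bv_{t+1}=(\I-\beta_t\bH)\bv_t+\big[G(\z_{t+1};\zeta)-G(\x_t,\y_{t+1};\zeta)\big]\\
+\gamma\big[G(\z_t;\zeta)-\bv_t\big].
\end{multline*}
Assumption~\ref{as:s} gives $\mu_g\I\preceq\bH\preceq L_g\I$, so $\|\I-\beta_t\bH\|\le1-\mu_g\beta_t$.
The first bracket has norm at most $3C_{g_{xy}}\alpha_tZ_t$ by \eqref{eq:dx}.
The second has norm at most $|\e_t^g|+\sigma_g\le Z_t/\nu+\sigma_g$.
Therefore
\[
\nu|\bv_{t+1}|\le(1-\mu_g\beta_t)\nu|\bv_t|+(3\nu C_{g_{xy}}\alpha_t+\gamma)Z_t+\gamma\nu\sigma_g.
\]
By \eqref{eq:c} and \eqref{eq:small}, both $3\nu C_{g_{xy}}\alpha_t$ and $\gamma$ are at most $\mu_g\beta_t/40$.
Also $\gamma\nu\sigma_g\le\mu_g\beta_t\alpha_t\sigma$.
So the last two terms sum to at most $\mu_g\beta_th_t$.

\smallskip
{\em c) The network error.}
By \eqref{eq:mix}, \eqref{eq:u} and \eqref{eq:xy},
\begin{align*}
|\tilde\x_{t+1}|&\le(1-\rho)|\tilde\x_t|+\alpha_t|\tilde\bu_t|,\\
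|\tilde\bu_{t+1}|&\le(1-\rho)|\tilde\bu_t|+|\p_{t+1}-\p_t|.
\end{align*}
We have $\alpha_t/\alpha_{t+1}=(1+\alpha_t^3)^{1/3}\le1+\rho/2\le3/2$.
Divide the first inequality by $\alpha_{t+1}$ and add $3/\rho$ times the second, to get
\[
N_{t+1}\le(1-\rho/2)N_t+(3/\rho)|\p_{t+1}-\p_t|.
\]
By \eqref{eq:dp}, \eqref{eq:w} and \eqref{eq:small},
\[
|\p_{t+1}-\p_t|\le\sqrt\eta\,h_t+\eta Z_t\le2\sqrt\eta\,h_t\le\rho^2h_t/10.
\]
Hence $N_{t+1}\le(1-\rho/2)N_t+(\rho/2)h_t$.
\end{proof}

{\em Step 3) Summing the recursion:}
For a scalar sequence, let $S(a)\triangleq\sum_{t=0}^{T-1}\alpha_ta_t^2$.
For the four pairs of Lemma~\ref{lem:rec}, the ratio $r_t\triangleq\alpha_t/\theta_t$ equals
\[
\frac1{c_\eta\alpha_t},\qquad\frac1{c_\gamma\alpha_t},\qquad\frac1{\mu_gc_\beta},\qquad\frac{2\alpha_t}\rho.
\]
From $\alpha_t^{-3}-\alpha_{t-1}^{-3}=1$ we get $\alpha_t^{-1}-\alpha_{t-1}^{-1}\le\alpha_t^2\le\alpha_t/2$.
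So $r_t-r_{t-1}\le\alpha_t/2$ in all four cases.
Multiply \eqref{eq:rec} by $r_t$ and sum by parts:
\[
S(a)-S(h)\le\sum_{t=0}^{T-1}r_t(a_t^2-a_{t+1}^2)\le r_0a_0^2+\tfrac12S(a).
\]
Thus $S(a)\le2r_0a_0^2+2S(h)$.
Let $I_0$ be the sum of the four initial terms $r_0a_0^2$.
As $D_t$ has five summands, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:D}
S(D)\le10I_0+40S(h)+5/T.
\end{equation}

\smallskip
{\em Step 4) Closing the loop:}
Let $\Delta=l(\bar\x_0)-l^*$.
By \eqref{eq:avg}, the smoothness of $l$ and $L_l\alpha_t\le1$,
\begin{align*}
l(\bar\x_{t+1})-l(\bar\x_t)&\le-\alpha_t\langle\nabla l(\bar\x_t),\bar\p_t\rangle+\tfrac{\alpha_t}2\|\bar\p_t\|^2\\
&=\tfrac{\alpha_t}2\big(\|\bar\p_t-\nabla l(\bar\x_t)\|^2-\|\nabla l(\bar\x_t)\|^2\big).
\end{align*}
Taking expectations, summing and using \eqref{eq:dir} yields $S(|\nabla l|)\le2\Delta+S(D)$.
It follows that $S(Z)\le4\Delta+4S(D)$.
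Next, $\omega\ge2$ by \eqref{eq:small}, so $\sum_{t<T}\alpha_t^3\le\log(T+1)$ and
\[
S(h)\le S(Z)/200+2\sigma^2\log(T+1).
\]
Combining these two bounds with \eqref{eq:D}, we obtain
\[
S(Z)\le\tfrac45S(Z)+R,
\]
where $R\triangleq4\Delta+40I_0+20/T+320\sigma^2\log(T+1)$.
Hence $S(Z)\le5R$.

\smallskip
{\em Step 5) Proof of Theorem~\ref{thm}:}
By \eqref{eq:y} and $\alpha_t\le1$, we have $|\nabla l(\bar\x_t)|+|\tilde\x_t|+L_f|\y_t-\y_t^*|\le Z_t$.
So $\E[\mathfrak{M}_t]\le m\max\{1,L_f^{-2}\}Z_t^2$.
Since $\alpha_t\ge\alpha_T$,
\begin{equation}\label{eq:final}
\frac1T\sum_{t=0}^{T-1}\E[\mathfrak{M}_t]\le5m\max\{1,L_f^{-2}\}\,\frac{(\omega+T)^{1/3}}{T}\,R.
\end{equation}

It remains to express $I_0$ through $\mathfrak{B}_0$.
Let $\delta=|\y_0-\y_0^*|$.
The initialization gives $\bv_0=\gamma_0G(\z_0;\zeta_0)$ and $\bu_0=\p_0=\eta_0F(\z_0;\bar\xi_0)$, so
\begin{gather*}
|\bv_0|,\,|\e_0^g|\le L_g\delta+\sigma_g,\qquad N_0=3|\tilde\bu_0|/\rho,\\
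|\e_0^f|\le\sigma_f+(1-\eta_0)|F(\z_0)|.
\end{gather*}
If $\eta_0<1$, split $F(\z_0)=\E\bu_0/\eta_0$ into its deviation and its average.
The average is within $L_f\delta+1/T$ of $\nabla l(\bar\x_0)$, and $\|\nabla l(\bar\x_0)\|^2\le2L_l\Delta$ by smoothness.
Therefore
\[
|F(\z_0)|\le|\tilde\bu_0|/\eta_0+\sqrt{2L_l\Delta}+L_f\delta+1/T.
\]
In all cases $\Delta+I_0=\cO(\mathfrak{B}_0-l^*+\sigma_f^2+\sigma_g^2+T^{-2})$.
Substituting this into \eqref{eq:final} proves Theorem~\ref{thm}.\hfill$\square$

\smallskip
For Corollary~\ref{cor}, output $\z_t$ with $t$ uniform on $\{0,\dots,T-1\}$.
The quantity inside the expectation in Definition~\ref{def:stat} is at most $\mathfrak{M}_t$, so $T=\tilde{\cO}(\epsilon^{-3/2})$ iterations suffice.
Each iteration uses one exchange of $(\x_{i,t},\bu_{i,t-1})$ and $\cO(K)=\cO(\log T)$ samples per agent.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

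We gave a self-contained proof of the $\tilde{\cO}(T^{-2/3})$ rate of \alg{}, with explicit parameter conditions.
Once the lower level is measured by its search direction, every squared error is dominated by a moving average of the same input.
One summation by parts and the basic descent inequality then finish the proof.
Because the errors interact only through $Z_t$, the argument may also be convenient for variants with further sources of error, such as compressed communication.

\end{document}
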